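# A Midpoint Proof of the Complexity Bound for the Analytic Center Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Gamma\subset[0,1]^m$ be a convex set that is given by a separation oracle and contains a ball of radius $\epsilon<1/2$. Goffin, Luo and Ye proved that the cutting plane method from approximate analytic centers, with a fixed centering tolerance, finds an interior point of $\Gamma$ in $O(m^2\epsilon^{-2}\ln(1/\epsilon))$ oracle calls. We give a simpler proof. It recovers their explicit stopping criterion and, for their choice of parameters, their bound of four Newton steps per cut. The main step is to evaluate the potential at the midpoint of two points and factor a difference of squares. The count of oracle calls needs no self-concordance and no estimate of the distance to the exact center.

**Keywords:** Convex feasibility problem, analytic center, cutting planes, potential reduction.

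**AMS subject classification:** 90C25, 90C51, 90C60.

## 1 Introduction

We seek an interior point of a convex set $\Gamma\subset\Omega^0=[0,1]^m$, under the assumption that $\Gamma$ contains a Euclidean ball of radius $\epsilon<1/2$. Access to $\Gamma$ is through a **separation oracle**. Given $z\in\Omega^0$, the oracle either confirms that $z\in\mathrm{int}(\Gamma)$ or returns a unit vector $a$ such that $a^Ty\le a^Tz$ for all $y\in\Gamma$.

The method of Sonnevend [13], Goffin, Haurie and Vial [4] and Ye [15] keeps every cut and calls the oracle near the analytic center of the resulting polytope. Atkinson and Vaidya [1] analyzed a variant that discards cuts, and Nesterov [11] analyzed variants with a quadratic term in the potential. Goffin, Luo and Ye [5] then established the complexity of the unmodified method. Better oracle bounds are known for other algorithms, such as those of Vaidya [14] and of Obozov and Gasnikov [12].

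The proof in [5] first bounds the distance between an approximate center and the exact one, by induction along an infinite Newton sequence. It combines this with an inequality from [15] to express the effect of a cut in the Hessian norm at the exact center. It then replaces that Hessian by a simpler matrix $B_k$ and applies a determinant argument from [11]. Goffin and Vial gave a primal analysis of the change in potential [6] and a treatment in the framework of self-concordance [7]. The shortest earlier proof that we know is in the notes of Boyd, Vandenberghe and Skaf [2]. It is for exact centers, and it rests on a quoted inequality for self-concordant functions.

In this paper we bypass the analysis in the Hessian norm. The identity $(p+q)(p-q)=p^2-q^2$ compares the potential at any two interior points directly in terms of $B_k$ (Lemma 2.2). Completing a square then gives the effect of a cut (Lemma 4.1), in a form that can be summed at once. The argument applies whenever the query points have potential within a fixed amount of the maximum, so approximate centers are no harder than exact ones. The oracle bound (Theorem 6.1) depends only on Lemmas 2.2, 4.1 and 6.1. Together with Lemma 2.1, it yields the stopping criterion of [5] with its exact constants, for every centering tolerance $\eta<1$ (Corollary 6.1).

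Our contribution is this use of the midpoint. The matrix $B_k$, the lower bound from the inscribed ball and the determinant argument come from [5, 11]. Replacing the curvature of a sum of logarithms by a fixed quadratic form is also a familiar device in online learning; see Hazan, Agarwal and Kale [9]. The final summation resembles the one for the second-order perceptron [3]. Sections 3 and 5 contain short proofs of essentially known estimates, needed only to count Newton steps (Theorem 6.2). All results used are proved below, apart from elementary linear algebra and inequalities.

## 2 Preliminaries

We write $e$ for the vector of ones, and $X,S$ for the diagonal matrices of vectors $x,s$. Given unit vectors $a_1,a_2,\dots$ and points $y^0,y^1,\ldots\in\Omega^0$, let

$$\Omega^k=\{y\in\Omega^0:\ a_j^Ty\le a_j^Ty^{j-1},\ j=1,\dots,k\}.$$

This polytope is described by $n=2m+k$ inequalities $s(y)=c-A^Ty\ge0$, where $A=(I,-I,a_1,\dots,a_k)$. The slacks are $1-y_i$, $y_i$ and $a_j^T(y^{j-1}-y)$. None exceeds $\sqrt m$, the diameter of the cube. On the interior of $\Omega^k$ define the potential and the max-potential

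$$\phi_k(y)=\sum_{j=1}^n\ln s_j(y),\qquad P(\Omega^k)=\sup_y\phi_k(y).$$

For $0\le\eta<1$, a pair $(x,y)$ is **$\eta$-centered** if

$$Ax=0,\qquad s=s(y)>0,\qquad \|Xs-e\|\le\eta .$$

These conditions imply $x>0$. As in [5], we then call $y$ an $\eta$-approximate center. The first lemma is a standard consequence of weak duality.

**Lemma 2.1** *If $y$ is an $\eta$-approximate center of $\Omega^k$, then*

$$P(\Omega^k)-\phi_k(y)\le\frac{\eta^2}{1-\eta}.$$

**Proof.** Put $w_j=x_js_j(y)\ge1-\eta$. Since $Ax=0$, every interior point $z$ satisfies $x^Ts(z)=\sum_jw_j$. Using $\ln t\le t-1$,

$$\phi_k(z)-\phi_k(y)=\sum_j\Big(\ln (x_js_j(z))+\ln\frac1{w_j}\Big)\le\sum_j\Big(w_j+\frac1{w_j}-2\Big)=\sum_j\frac{(w_j-1)^2}{w_j}\le\frac{\eta^2}{1-\eta}.$$

**Q.E.D.**

The next lemma is the key to the paper. It expresses strong concavity of $\phi_k$ with respect to the matrix

$$B_k=8I+\frac1m\sum_{j=1}^ka_ja_j^T .$$

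**Lemma 2.2** *For any two interior points $y,z$ of $\Omega^k$,*

$$\phi_k(y)+\phi_k(z)\le2P(\Omega^k)-\tfrac14(y-z)^TB_k(y-z).$$

**Proof.** Let $v=(y+z)/2$ and $h=(y-z)/2$. Then $s_j(y)s_j(z)=s_j(v)^2-(A^Th)_j^2$, so

$$\phi_k(y)+\phi_k(z)=2\phi_k(v)+\sum_j\ln\Big(1-\frac{(A^Th)_j^2}{s_j(v)^2}\Big)\le2P(\Omega^k)-\sum_j\frac{(A^Th)_j^2}{s_j(v)^2}.$$

In the last sum, the two faces of the cube in coordinate $i$ contribute $h_i^2\big(v_i^{-2}+(1-v_i)^{-2}\big)\ge8h_i^2$. The $j$th cut contributes at least $(a_j^Th)^2/m$. Hence the sum is at least $h^TB_kh$. **Q.E.D.**

## 3 Newton Steps for Recentering

Throughout this section $(x,y)$ is $\theta$-centered for some $\theta<1$, and $s=s(y)$. The two estimates below are standard; see Gonzaga [8] and Mizuno [10].

### 3.1 The Dual Step

Let $\Pi=S^{-1}A^T(AS^{-2}A^T)^{-1}AS^{-1}$, which is an orthogonal projection, and let $u=\Pi e$. The dual step is

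$$y^+=y-(AS^{-2}A^T)^{-1}AS^{-1}e,\qquad x^+=S^{-1}(e-u).$$

**Lemma 3.1** *The pair $(x^+,y^+)$ is $\theta^2$-centered.*

**Proof.** From $Ax=0$ we get $\Pi Xs=0$, so $\|u\|=\|\Pi(e-Xs)\|\le\theta$. Now $Ax^+=0$, $s^+=S(e+u)>0$ and $x_j^+s_j^+-1=-u_j^2$. **Q.E.D.**

In [5], $x^+$ is taken to minimize $\|S^+x-e\|$ subject to $Ax=0$. That choice can only lower the residual.

### 3.2 The Primal-dual Step

Here $x^+=x+d_x$ and $y^+=y+d_y$, where

$$Sd_x+Xd_s=e-Xs,\qquad Ad_x=0,\qquad d_s=-A^Td_y. \tag{3.1}$$

(The 1994 text of [5] prints $(x^Ts/n)e$ in place of $e$. That system preserves $x^Ts$, so it cannot in general drive $Xs$ to $e$. We use (3.1), for which the estimate stated there is valid.)

**Lemma 3.2** *If $\psi(\theta):=\dfrac{\sqrt2\,\theta^2}{4(1-\theta)}<1$, then $(x^+,y^+)$ is $\psi(\theta)$-centered.*

**Proof.** Put $w_j=x_js_j$ and $f_j=(d_x)_j(d_s)_j$. By (3.1), $\sum_jf_j=0$ and

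$$4w_jf_j\le\big(s_j(d_x)_j+x_j(d_s)_j\big)^2=(1-w_j)^2.$$

So the positive $f_j$ sum to at most $\theta^2/(4(1-\theta))$, and the negative ones have the same sum in absolute value. Thus $\|f\|\le\psi(\theta)$. After a step of length $t\in[0,1]$ the residual is $(1-t)(Xs-e)+t^2f$, which has norm less than one. Therefore no slack vanishes along the step. At $t=1$ the residual is $f$. **Q.E.D.**

## 4 Reduction of the Max-Potential

We now bound the effect of the cut $a_{k+1}^Ty\le a_{k+1}^Ty^k$ in terms of

$$\omega_k^2=a_{k+1}^TB_k^{-1}a_{k+1}.$$

**Lemma 4.1** *If $y^k$ is interior to $\Omega^k$ and $\phi_k(y^k)\ge P(\Omega^k)-\rho$, then*

$$P(\Omega^{k+1})\le P(\Omega^k)+\ln\epsilon-1+\frac{\exp(2\rho)}{\epsilon^2}\,\omega_k^2 .$$

**Proof.** Let $y$ be interior to $\Omega^{k+1}$, and put $d=y^k-y$ and $b=\exp(\rho)a_{k+1}/\epsilon$. Lemma 2.2 with $z=y^k$ gives

$$\phi_k(y)\le P(\Omega^k)+\rho-\tfrac14d^TB_kd .$$

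The new slack is $a_{k+1}^Td$, and

$$\ln(a_{k+1}^Td)=\ln\epsilon-\rho+\ln(b^Td)\le\ln\epsilon-\rho+b^Td-1 .$$

Adding these inequalities and completing the square, we obtain

$$\phi_{k+1}(y)-P(\Omega^k)-\ln\epsilon+1\le b^Td-\tfrac14d^TB_kd\le b^TB_k^{-1}b .$$

**Q.E.D.**

## 5 Restarting after a Cut

Let $(x,y)$ be $\eta$-centered, let $s=s(y)$, and suppose a cut with normal $a$ is placed through $y$. The update of [5] returns to the interior as follows. Choose $\beta>0$ and one of the scalings

$$D=S^{-1}\ \text{(dual)},\qquad D=X\ \text{(primal)},\qquad D=(XS^{-1})^{1/2}\ \text{(primal-dual)}.$$

With $G=AD^2A^T$, $r=\sqrt{a^TG^{-1}a}$ and $p=(\beta/r)DA^TG^{-1}a$, set

$$y'=y-\frac\beta rG^{-1}a,\qquad x'=\begin{pmatrix}x-Dp\\ \beta/r\end{pmatrix}. \tag{5.1}$$

The following calculation is that of [5], slightly sharpened and done for all three scalings at once.

**Lemma 5.1** *If $\gamma:=\sqrt{(\eta+\eta\beta+\beta^2)^2+(1-\beta^2)^2}<1$, then $(x',y')$ is $\gamma$-centered for the new polytope.*

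**Proof.** We have $\|p\|=\beta$ and $ADp=(\beta/r)a$, so $(A,a)x'=0$. The slacks at $y'$ are $s+D^{-1}p$ and $\beta r$. For $0\le t\le1$,

$$(x_j-tD_{jj}p_j)(s_j+tp_j/D_{jj})-1=(x_js_j-1)+tg_jp_j-t^2p_j^2,$$

where $g_j=x_j/D_{jj}-D_{jj}s_j$. For the three scalings, $g_j$ equals $x_js_j-1$, $1-x_js_j$ and $0$, respectively, so $|g_j|\le\eta$. The vector with the displayed components therefore has norm at most $\eta+\eta\beta+\beta^2<1$. In particular, no old slack vanishes for $t\in[0,1]$. Taking $t=1$ and appending the last component of the residual, $\beta^2-1$, gives the bound $\gamma$. **Q.E.D.**

## 6 The Cutting Plane Algorithm: Termination and Complexity

The algorithm of [5] is the following.

- **Step 0** Set $k=0$, $y^0=e/2\in\mathbb R^m$ and $x^0=2e\in\mathbb R^{2m}$. This pair is $0$-centered for $\Omega^0$.
- **Step 1** Call the oracle at $y^k$, and stop if $y^k\in\mathrm{int}(\Gamma)$. Otherwise the oracle returns $a_{k+1}$, which defines $\Omega^{k+1}$.
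- **Step 2** Apply the update (5.1), followed by Newton steps, to obtain an $\eta$-centered pair $(x^{k+1},y^{k+1})$ for $\Omega^{k+1}$. Increase $k$ by one and go to Step 1.

It remains to sum the $\omega_k^2$. We use Nesterov's determinant argument [11], in the form given in [5].

**Lemma 6.1**

$$\sum_{k=0}^{N-1}\omega_k^2\le\frac{9m^2}8\ln\Big(1+\frac N{8m^2}\Big).$$

**Proof.** Let $t_k=\omega_k^2/m$. Since $B_k\succeq8I$, we have $t_k\le1/8$, and so $\ln(1+t_k)\ge t_k/(1+t_k)\ge\frac89t_k$. The rank-one formula $\det B_{k+1}=(1+t_k)\det B_k$ and the arithmetic-geometric mean inequality give

$$\frac89\sum_{k=0}^{N-1}t_k\le\ln\frac{\det B_N}{\det B_0}\le m\ln\frac{\mathrm{trace}\,B_N}{8m}=m\ln\Big(1+\frac N{8m^2}\Big).$$

**Q.E.D.**

The next theorem does not depend on how the query points are computed.

**Theorem 6.1** *Let $\Gamma\subset[0,1]^m$ contain a ball of radius $\epsilon<1/2$. Suppose that the oracle rejects $y^0,\dots,y^{N-1}$, where each $y^k$ is interior to $\Omega^k$ and satisfies $\phi_k(y^k)\ge P(\Omega^k)-\rho$. Then*

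$$N\le2m\ln\frac1{2\epsilon}+\frac{9\exp(2\rho)\,m^2}{8\epsilon^2}\ln\Big(1+\frac N{8m^2}\Big). \tag{6.1}$$

*For fixed $\rho$ it follows that $N=O(m^2\epsilon^{-2}\ln(1/\epsilon))$.*

**Proof.** The ball lies in $\Omega^N$ and the columns of $A$ are unit vectors, so every slack at the center of the ball is at least $\epsilon$. Also $P(\Omega^0)=2m\ln\frac12$. Summing Lemma 4.1, we get

$$(2m+N)\ln\epsilon\le P(\Omega^N)\le2m\ln\tfrac12+N\ln\epsilon-N+\frac{\exp(2\rho)}{\epsilon^2}\sum_{k=0}^{N-1}\omega_k^2 ,$$

and Lemma 6.1 gives (6.1).

To solve for $N$, put $K=9\exp(2\rho)m^2/(8\epsilon^2)$ and note that $K>4m^2$. Then

$$\ln\Big(1+\frac N{8m^2}\Big)=\ln\frac K{4m^2}+\ln\frac{8m^2+N}{2K}\le\ln\frac K{4m^2}+\frac N{2K},$$

so $N\le4m\ln\frac1{2\epsilon}+2K\ln\frac K{4m^2}$. **Q.E.D.**

We check that (6.1) contains Theorem 6.1 of [5], with the constant $\alpha$ defined there.

**Corollary 6.1** *Let $\Gamma$ be as in Theorem 6.1, and let each $y^j$ be an $\eta$-approximate center of $\Omega^j$, where $0\le\eta<1$. Put $\alpha=\dfrac{3-8\eta}{2(1-\eta)^2}-\ln4$. If*

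$$\frac{\epsilon^2}m\ge\frac{\frac12+2m\ln\big(1+\frac{k+1}{8m^2}\big)}{2m+k+1}\exp\Big(-2\alpha\frac{k+1}{2m+k+1}\Big), \tag{6.2}$$

*then the algorithm stops at some $y^j\in\mathrm{int}(\Gamma)$ with $j\le k$.*

**Proof.** Otherwise, by Lemma 2.1, (6.1) holds with $N=k+1$ and $\rho=\eta^2/(1-\eta)$. Let $\lambda=\frac{16}9\exp(-2\rho)$. Since

$$\alpha=\frac32-\ln4-\frac{2\eta+3\eta^2}{2(1-\eta)^2}\le\ln\frac43-\rho,$$

we have $\exp(2\alpha)\le\lambda<2$. Multiply (6.1) by $\lambda\epsilon^2$ and use $2\epsilon^2\ln\frac1{2\epsilon}\le\frac14-\epsilon^2$ to get

$$\epsilon^2\big(2m+N\exp(2\alpha)\big)<\frac m2+2m^2\ln\Big(1+\frac N{8m^2}\Big).$$

By convexity of the exponential, the left side is at least $\epsilon^2(2m+N)\exp\big(2\alpha N/(2m+N)\big)$. This contradicts (6.2). **Q.E.D.**

Finally we count Newton steps, which gives Theorem 6.2 of [5].

**Theorem 6.2** *Let $\Gamma$ be as in Theorem 6.1, and take $\eta=1/100$ and $\beta=1/\sqrt2$. With any scaling of Section 5 and either step of Section 3, four Newton steps suffice in Step 2. The algorithm uses $O(m^2\epsilon^{-2}\ln(1/\epsilon))$ oracle calls, Newton steps and factorizations. It is therefore a fully polynomial approximation algorithm: its number of arithmetic operations is polynomial in $m$ and $1/\epsilon$.*

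**Proof.** By Lemma 5.1, the updated pair is $0.72$-centered. Four dual steps suffice by Lemma 3.1, because $0.72^{16}<0.01$. Four primal-dual steps suffice by Lemma 3.2, because

$$\psi(0.72)<0.66,\qquad\psi(0.66)<0.46,\qquad\psi(0.46)<0.14,\qquad\psi(0.14)<0.01 .$$

Thus every query point is an $\eta$-approximate center, and Lemma 2.1 and Theorem 6.1 bound the number of cuts. The update and each Newton step require one factorization of an $m\times m$ matrix $AD^2A^T$ with $D$ diagonal. Forming and factoring such a matrix takes $O(m^2(m+k))$ operations. **Q.E.D.**

With dual steps, the same proof applies to any fixed $\eta<1$ and $\beta>0$ such that $\gamma^{16}\le\eta$. This includes the choice $\eta=0.09$, $\beta=0.691$ mentioned in [5], for which $\gamma^2<0.67$ and $\gamma^{16}<0.05$.

## References

[1] D. S. Atkinson and P. M. Vaidya, "A cutting plane algorithm for convex programming that uses analytic centers", *Mathematical Programming* **69** (1995) 1–43.

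[2] S. Boyd, L. Vandenberghe and J. Skaf, "Analytic center cutting-plane method", notes for EE364b, Stanford University, 2008, Section 5.

[3] N. Cesa-Bianchi, A. Conconi and C. Gentile, "A second-order perceptron algorithm", *SIAM Journal on Computing* **34** (2005) 640–668.

[4] J.-L. Goffin, A. Haurie and J.-P. Vial, "Decomposition and nondifferentiable optimization with the projective algorithm", *Management Science* **38** (1992) 284–302.

[5] J.-L. Goffin, Z.-Q. Luo and Y. Ye, "Complexity analysis of an interior cutting plane method for convex feasibility problems", *SIAM Journal on Optimization* **6** (1996) 638–652. Numbering and constants here refer to the version of June 1994.

[6] J.-L. Goffin and J.-P. Vial, "Shallow, deep and very deep cuts in the analytic center cutting plane method", *Mathematical Programming* **84** (1999) 89–103.

[7] J.-L. Goffin and J.-P. Vial, "Convex nondifferentiable optimization: a survey focused on the analytic center cutting plane method", *Optimization Methods and Software* **17** (2002) 805–867.

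[8] C. C. Gonzaga, "Path-following methods for linear programming", *SIAM Review* **34** (1992) 167–224.

[9] E. Hazan, A. Agarwal and S. Kale, "Logarithmic regret algorithms for online convex optimization", *Machine Learning* **69** (2007) 169–192.

[10] S. Mizuno, "A new polynomial time method for a linear complementarity problem", *Mathematical Programming* **56** (1992) 31–43.

[11] Y. Nesterov, "Complexity estimates of some cutting plane methods based on the analytic barrier", *Mathematical Programming* **69** (1995) 149–176.

[12] M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration", arXiv:2612.37288, 2026.

[13] G. Sonnevend, "New algorithms in convex programming based on a notion of 'centre' (for systems of analytic inequalities) and on rational extrapolation", in *Trends in Mathematical Optimization*, Birkhäuser, Basel, 1988, 311–327.

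[14] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets", *Mathematical Programming* **73** (1996) 291–341.

[15] Y. Ye, "A potential reduction algorithm allowing column generation", *SIAM Journal on Optimization* **2** (1992) 7–20.
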